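# Bidding on Credit: Bounded Regret in Budget and ROI Constrained Markets with Finitely Many Types

Claude

*Autonomous unpublished manuscript*

We study a buyer who bids in $T$ second-price auctions under a budget constraint and a return-on-investment (ROI) constraint. Pairs of valuations and highest competing bids are bounded and i.i.d. from an unknown distribution, the competing bid is revealed after each auction, and $T$ is known. For finitely supported, non-degenerate distributions and long horizons, Golrezaei, Jaillet, Liang and Mirrokni obtain $\tilde O(\sqrt T)$ regret against the hindsight optimum, with both constraints met in expectation. We give a policy whose regret is bounded independently of $T$ for every finitely supported distribution, degenerate or not, under which some auctions beat the ROI target. For every distribution and horizon, the policy never exceeds the budget and meets the ROI constraint in expectation. It also keeps the probability and the expected size of a realized ROI shortfall below any chosen $\delta$. Its regret is at most $C\min\{\sqrt T,\ 1/\underline p+\sqrt{\log(1/\delta)}\}$. Here $\underline p$ is the smallest product of a type's probability and its price, and $C$ is polynomial in the inverses of the budget rate and of the mean ROI surplus. When these two quantities are fixed constants, we prove a matching minimax lower bound for a value-maximizing buyer.

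*Key words:* online advertising, return-on-investment, bounded regret, degeneracy, re-solving

## 1. Introduction

An advertiser's budget can only be used up, whereas her ROI balance moves in both directions. She may run a deficit today and repair it with profitable impressions tomorrow. When the market is unknown, however, she cannot be sure that those impressions will arrive.

Golrezaei et al. (2021, Theorems 3 and 4) study this problem with finitely many auction types. Their threshold policy has regret $\tilde O(\sqrt T)$ and satisfies both constraints in expectation, provided the support is known, the instance is non-degenerate, and $T$ is large enough. Feng et al. (2023) allow general distributions and enforce both constraints on every sample path, with regret $O(\sqrt T\log T)$. With budget constraints alone, bounded regret is attainable for finitely many types. With a replenishable constraint such as ROI, degenerate instances force regret $\Omega(\sqrt T)$ on policies that never run a deficit (Ao et al. 2024, Chen et al. 2026). This leads to our question:

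*Can a buyer who knows nothing about the market obtain bounded regret while meeting her ROI target exactly in expectation? How much more must she pay to meet it with high probability?*

**Bounded regret with exact feasibility.** We answer the first question positively for finitely many types, assuming only that some type beats the ROI target. Our policy borrows against a credit line computed from the ROI surplus observed so far. Its feasibility holds for every distribution and every horizon (Theorem 2). Its regret is $O(\min\{\sqrt T,1/\underline p\})$, with a constant depending on the budget rate and the mean ROI surplus (Theorem 3). The benchmark is that of Golrezaei et al. (2021), and neither non-degeneracy nor knowledge of the support is needed.

**The price of confidence.** Reducing the probability and the expected size of a shortfall to $\delta$ adds only $O(\sqrt{\log(1/\delta)})$ regret. On each of the instances above, the realized ROI constraint can therefore be met with probability $1-T^{-100}$ at regret $O(\sqrt{\log T})$. The dependence on $T$, $\underline p$ and $\delta$ is minimax optimal, already for a value maximizer with a fixed budget rate (Corollary 1). We do not optimize the dependence on the budget rate or the mean surplus.

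Appendix A reviews related work and credits the techniques we borrow.

## 2. Preliminaries

**Notation.** Write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. For a measure $Q$, write $Q[f]$ for the integral of $f$.

**Model.** The pairs $(v_t,d_t)$, $t=1,\dots,T$, are i.i.d. with unknown law $P$. In period $t$ the buyer sees her valuation $v_t$ and bids $b_t\ge0$. She wins and pays $d_t$ if $z_t=\mathbb I\{b_t\ge d_t\}$ equals one, and she observes $d_t$ in either case. She knows $T$, her budget $\rho T$, her target ROI $\gamma$, and her capital cost $\alpha\in[0,\gamma)$.

Valuations and prices are positive and bounded. We replace $(d,\alpha,\rho)$ by $(\gamma d,\alpha/\gamma,\gamma\rho)$ and rescale money, so that
$$\gamma=1,\qquad \alpha\in[0,1),\qquad (v,d)\in(0,1]^2,\qquad \rho\in(0,1].$$
A budget rate above one can be lowered to one without effect. An auction has utility $u=v-\alpha d$, ROI surplus $w=v-d$ and value-to-cost ratio $y=v/d$. The mean ROI surplus is $\beta=P[w_+]$. If $P$ puts masses $p^k>0$ on finitely many types $(v^k,d^k)$, let $\underline p=\min_k p^kd^k$. Otherwise let $\underline p=0$ and $1/\underline p=\infty$.

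**Buyer's financial constraints.** At the start of period $t$, the remaining budget and the ROI balance are
$$R_t=\rho T-\sum_{i<t}d_iz_i,\qquad B_t=\sum_{i<t}w_iz_i .$$
Golrezaei et al. (2021) require $\mathbb ER_{T+1}\ge0$ and $\mathbb EB_{T+1}\ge0$. We require more.

**Definition 1 ($\delta$-safety).** A policy is *$\delta$-safe* under $P$ if $R_{T+1}\ge0$ almost surely and
$$\mathbb EB_{T+1}\ge0,\qquad \mathbb P(B_{T+1}<0)\le\delta,\qquad \mathbb E(B_{T+1})_-\le\delta .$$

**Buyer's regret.** The regret is $\mathrm{Reg}=\mathbb E[\mathrm{OPT}-\sum_tu_tz_t]$, where
$$\mathrm{OPT}=\max\Big\{\sum_tu_t\tilde z_t:\ \tilde z\in[0,1]^T,\ \sum_tw_t\tilde z_t\ge0,\ \sum_td_t\tilde z_t\le\rho T\Big\}.$$

## 3. Degenerate Markets and Failure of Debt-free Bidding

We first show why the buyer has to borrow.

**Example 1.** Let $\alpha=0$ and $\rho=1/8$. With probability $1/2$ each, an auction is *profitable*, with $(v,d)=(1/8,1/16)$, or *unprofitable*, with $(v,d)=(1/16,1/8)$. The budget cannot be exceeded, and $\beta=\underline p=1/32$. The instance is degenerate, since winning everything meets the ROI target with equality in expectation.

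**Theorem 1 (Cost of confidence).** *Let $\delta\in(0,1]$, and suppose $s=\min\{\lfloor T/2\rfloor,\lfloor\log_2(1/\delta)\rfloor-5\}\ge1$. In Example 1, every policy with $\mathbb P(B_{T+1}<0)\le\delta$, even one that knows $P$, satisfies*
$$\mathrm{Reg}\ge\frac{\sqrt s}{6000}-\mathbb E(B_{T+1})_- .$$

The proof is in Appendix B. The subtracted term is at most one if the policy is $\delta$-safe or if $\delta\le1/T$. Letting $\delta\to0$ gives the $\Omega(\sqrt T)$ obstruction for debt-free policies, of the kind found by Ao et al. (2024, Proposition 2). The proof shows that the buyer must usually be out of debt about $\log(1/\delta)$ periods before the end. Our credit line closes on the same time scale.

## 4. Perturbed Thresholds and a Regret Decomposition

Throughout, let
$$s_t=T-t+1,\quad n_t=\min\{t,s_t\},\quad r_t=\frac{R_t}{s_t},\quad x_t=\frac{B_t}{s_t},\quad \bar\theta=\frac9\rho,\quad g=\frac{\rho\beta}4 .$$
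The state at time $t$ is *good* if $r_t\ge\rho/2$ and $x_t\ge-g/2$.

**Smoothed threshold bids.** For $\theta\ge0$ and $U$ uniform on $(0,1)$, the bid $v/(\theta+U/T)$ wins an auction of ratio $y$ with probability
$$X_\theta=\min\{1,\,T(y-\theta)_+\}.$$
For a measure $Q$ of mass at most one, define
$$D_Q(\theta)=Q[dX_\theta],\qquad F_Q(\theta)=Q[w_-X_\theta]-Q[w_+].$$
The first is the spend rate. The second is the rate at which the ROI balance falls if all profitable auctions are also won. Both are continuous and nonincreasing, and $F_Q(\theta)=-Q[w_+]$ for $\theta\ge1$. We omit the subscript when $Q=P$.

**Definition 2 (Perturbed threshold).** Let $H_Q^{r,x}(\theta)=\max\{D_Q(\theta)-r,\ F_Q(\theta)-x\}$. For $a\in\mathbb R$, let
$$\vartheta_Q^{r,x}(a)=\min\{\theta\in[\alpha,\bar\theta]:H_Q^{r,x}(\theta)\le a\},$$
with value $\bar\theta$ if the set is empty. We write $H_t$ and $\vartheta_t$ when $(Q,r,x)=(P,r_t,x_t)$.

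Two properties follow from monotonicity and continuity.

- **(P1)** $\vartheta$ is nonincreasing in $a$. If $\sup|H-H'|\le\eta$, then $\vartheta(a+\eta)\le\vartheta'(a)\le\vartheta(a-\eta)$.
- **(P2)** If $\alpha<\theta\le\vartheta(a)$, then $H(\theta)\ge a$.

In a degenerate market, a small perturbation can move the threshold a long way. It cannot move the spend rate much.

**Lemma 1 (Stability of spend).** *Let $\beta>0$ and $T\ge4/\beta$. In a good state, for all $a\ge0$,*
$$H_t(\vartheta_t(a))\le a\qquad\text{and}\qquad D(\vartheta_t(a))-D(\vartheta_t(-a))\le8a/\beta .$$

**Past and future samples.** Let $\hat P_t$ put mass $1/t$ on each $(v_i,d_i)$ with $i<t$. Let $Q_t$ put mass $1/s_t$ on each $(v_i,d_i)$ with $i>t$. Define
$$\|Q-P\|=\sup_{\theta\ge0}\max\{|D_Q(\theta)-D(\theta)|,\ |F_Q(\theta)-F(\theta)|\},$$
$$\eta_t=\|\hat P_t-P\|,\qquad \xi_t=\|Q_t-P\|+2/s_t .$$
Taking $\theta=1$ shows that $|Q[w_+]-\beta|\le\|Q-P\|$.

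**Proposition 1 (Regret decomposition).** *Let $\beta>0$ and $M=5/g$. For every policy there are random thresholds $\theta_t^*\in[\alpha,1+M]$ such that*
$$\mathrm{OPT}-\sum_tu_tz_t\le(1+M)\sum_t\ell_t,\qquad \ell_t=d_t\big[(\theta_t^*-y_t)_+z_t+(y_t-\theta_t^*)_+(1-z_t)\big]\le1+M .$$
*If the state at $t$ is good and $\xi_t\le g/4$, then $\vartheta_t(\xi_t)\le\theta_t^*\le\vartheta_t(-\xi_t)+1/T$.*

Both results are proved in Appendix C.

## 5. Online Credit-Line Bidding Algorithm

Our policy, Credit-Line Bidding (CLB), has three components.

**Credit line.** The buyer may borrow a fraction of the surplus she expects from the remaining auctions, less a margin $L$. When she approaches this limit or runs low on budget, she switches to *repayment* and bids only her valuation or zero. Neither bid can lower her balance.

**Averaged threshold.** Otherwise she averages her empirical threshold over a Laplace perturbation at the scale of the sampling error. If two neighboring types are both plausible marginal types, the average tends to fall between them.

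**Clipping.** She then projects the average onto a window of nearly feasible thresholds. This controls the drift of both balances, so that repayment is seldom needed.

> **Algorithm 1: Credit-Line Bidding**
>
> **Input:** $T,\alpha,\rho$ and $\delta\in(0,1]$.
>
> Set $\kappa=\rho^2/16$ and $L=\max\{10,\min\{T,3\ln(9/\delta)\}\}$. For $t=1,\dots,T$:
>
> 1. Observe $v_t$. Independently draw $U_t$ uniform on $(0,1)$ and $\chi_t\sim\mathrm{Bernoulli}(\rho/4)$.
> 2. Compute $A_t=\sum_{i<t}(w_i)_+$ and the credit line $c_t=\big(\kappa A_t(T-t)/T-L\big)_+$.
> 3. **Active period.** Suppose $R_t\ge1+\rho s_t/2$ and $B_t+c_t\ge2$. Let $\hat\vartheta_t=\vartheta_{\hat P_t}^{r_t,x_t}$ and compute
> $$k_t=\mathbb E_Z\,\hat\vartheta_t(Z/\sqrt{n_t}),\qquad\Delta_t=(n_tL)^{-1/4},$$
> where $Z$ has density $e^{-|z|}/2$. Let $\theta_t$ be the projection of $k_t$ onto $[\hat\vartheta_t(\Delta_t),\hat\vartheta_t(-\Delta_t)]$. Bid $v_t/(\theta_t+U_t/T)$.
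> 4. **Repayment period.** Otherwise, bid $v_t$ if $\chi_t=1$ and $R_t\ge1$, and bid $0$ if not.
> 5. Observe $d_t$ and update the balances.

**Theorem 2 (Feasibility of CLB).** *For every distribution $P$ on $(0,1]^2$, every $T\ge1$ and every $\delta\in(0,1]$, CLB is $\delta$-safe.*

**Theorem 3 (Regret of CLB).** *For every distribution $P$ on $(0,1]^2$ with $\beta>0$, every $T\ge1$ and every $\delta\in(0,1]$, CLB satisfies*
$$\mathrm{Reg}\le C\min\Big\{\sqrt T,\ \frac1{\underline p}+\sqrt{\log(1/\delta)}\Big\},$$
*where $C$ is bounded by a universal polynomial in $1/(\rho\beta)$.*

The proofs are in Appendix D.

**Remark 1.** Golrezaei et al. (2021) assume that no type has $w=0$. If $\beta=0$ in their model, then $\mathrm{OPT}=0$ and CLB never wins. Hence CLB with any fixed $\delta$ has bounded regret on every instance of their model.

## 6. Optimality of the Regret Bound

The term $1/\underline p$ cannot be avoided, even when the constraints are imposed only in expectation.

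**Theorem 4 (Cost of learning).** *Let $\alpha=0$, $\rho=1/8$, $T\ge256$ and $0<p\le1/32$. There are two distributions on the same three types, both with $\beta\ge1/4$ and $\underline p\ge p$, with the following property. Any policy that has $\mathbb ER_{T+1}\ge0$ under both has regret at least $\min\{\sqrt T,1/p\}/4800$ under one of them.*

**Corollary 1 (Minimax regret).** *Take $\alpha,\rho,T,p$ as in Theorem 4, and $\delta\in(0,1]$. Let $\mathcal P$ be the class of finitely supported distributions with $\beta\ge1/32$ and $\underline p\ge p$. Among policies that are $\delta$-safe throughout $\mathcal P$, the best worst-case regret over $\mathcal P$ is, up to absolute constant factors,*
$$\min\Big\{\sqrt T,\ \frac1p+\sqrt{\log(1/\delta)}\Big\}.$$

The proofs are in Appendix E.

# Appendices

## A. Extended Literature Review

**Bidding under ROI constraints.** Our model and benchmark are those of Golrezaei et al. (2021), who also describe the threshold structure of the optimum. We do not address their pricing problem. Bidding one's valuation to build ROI slack is an idea of Feng et al. (2023). Castiglioni et al. (2023), Aggarwal et al. (2024) and Chiefari et al. (2026) obtain $\tilde O(\sqrt T)$ guarantees for other auction formats or more general constraints, which we do not cover.

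**Bounded regret under packing constraints.** For finitely many types, bounded regret without non-degeneracy is due to Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021). Li et al. (2024) and Li and Zhang (2026) allow unknown probabilities. In these models consumption is nonnegative, so rejecting a request always preserves feasibility.

**Replenishable constraints.** Ao et al. (2024) impose an average-cost constraint at all times. For known discrete distributions they obtain $O(\log^2T)$ regret against a clairvoyant who is also constrained at all times. Against the end-of-horizon benchmark they prove an $\Omega(\sqrt T)$ bound. Chen et al. (2026) study online linear programs with replenishment and finite support. They prove an $O(\log T)$ bound under non-degeneracy and an $\Omega(\sqrt T)$ bound without it.

**Techniques.** We use the following earlier ideas.

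- Proposition 1 is a dual form of the compensated coupling of Vera and Banerjee (2021).
- Averaging over plausible hindsight problems is related to the policies of Besbes et al. (2022) and Zhang (2026).
- The martingale analysis of remaining rates follows Jasin and Kumar (2012).
- The stability of Laplace noise under shifts is the basis of the mechanism of Dwork et al. (2006).
- The rare middle type in Theorem 4 follows the hard instances of Arlotto and Gurvich (2019).

## B. Proof for Section 3

**Proof of Theorem 1.** Let $N_+$ and $N_-$ count the profitable and unprofitable auctions, and let $W_\pm$ count those won. Then $16\,\mathrm{OPT}=2N_++\min\{N_+,N_-\}$. Set $\Gamma=\mathrm{OPT}-\sum_tu_tz_t+(B_{T+1})_-$. On every path,
$$16\,\Gamma=2(N_+-W_+)+\min\{N_+,N_-\}-\min\{W_+,W_-\}\ge0 .$$

With probability $2^{-s}$, independently of the past, the last $s$ auctions are all unprofitable, and then no debt can be repaid. Hence $\mathbb P(B_{T-s+1}<0)\le2^s\delta\le1/32$.

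Use one prime for counts in the first $T-s$ periods and two primes for the last $s$. Let $S'=N_-'-N_+'$ and $S''=N_+''-N_-''$. A sum $S$ of $n$ fair signs has $\mathbb ES^4\le3n^2$. The Paley–Zygmund inequality and symmetry therefore give $\mathbb P(S\ge\sqrt n/2)\ge3/32$. Since $T-s\ge s$, the event
$$\{B_{T-s+1}\ge0,\ S'\ge\sqrt s/2,\ S''\ge\sqrt s/2\}$$
has probability at least $(2/32)(3/32)$.

On this event $W_-\le N_+'+N_-''$, so $16\,\Gamma\ge\min\{S',S''\}\ge\sqrt s/2$. Thus $\mathbb E\Gamma\ge3\sqrt s/16384\ge\sqrt s/6000$. ∎

## C. Proofs for Section 4

### C.1. Proof of Lemma 1

A good state has $x_t\ge-\beta/8$. Since $y>\bar\theta$ implies $d<1/\bar\theta$, we have $D(\bar\theta)\le\rho/9<r_t$. Also $F(\bar\theta)=-\beta<x_t$. So $H_t(\bar\theta)<0$, which gives the first claim.

Let $\theta'=\vartheta_t(a)$ and $\theta''=\vartheta_t(-a)$. The second claim is trivial unless $\theta'<\theta''$ and $a\le\beta/8$, so assume both. Then $H_t(\theta')\le a$, and $H_t(\theta'')\ge-a$ by (P2).

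If $D(\theta'')\ge r_t-a$, then $D(\theta')-D(\theta'')\le2a$ and we are done.

Otherwise $F(\theta'')\ge x_t-a\ge-\beta/4$. As $w_-=d(1-y)_+$, we also have $F(\theta'')\le(1-\theta'')_+-\beta$. Hence $1-\theta''\ge3\beta/4$. The nonnegative function $X_{\theta'}-X_{\theta''}$ vanishes unless $y<\theta''+1/T\le1-\beta/2$, and there $w_-\ge\beta d/2$. Therefore
$$\tfrac\beta2\big(D(\theta')-D(\theta'')\big)\le F(\theta')-F(\theta'')\le2a .\qquad∎$$

### C.2. Proof of Proposition 1

**Step 1. Decomposition.** Define
$$J_t=\min_{(\lambda,\mu)\in[0,M]^2}\Big\{\lambda R_t+\mu B_t+\sum_{i\ge t}(u_i+\mu w_i-\lambda d_i)_+\Big\}.$$
Weak duality gives $J_1\ge\mathrm{OPT}$, and the choice $\lambda=\mu=0$ gives $J_{T+1}\le0$.

Fix $t$, and let $(\lambda,\mu)$ be the lexicographically smallest minimizer for $J_{t+1}$. Put
$$\theta_t^*=\frac{\alpha+\mu+\lambda}{1+\mu}\in[\alpha,1+\lambda],\qquad e_t=u_t+\mu w_t-\lambda d_t=(1+\mu)d_t(y_t-\theta_t^*).$$
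Using the same pair in $J_t$ gives
$$J_t-J_{t+1}-u_tz_t\le(e_t)_+-e_tz_t=(1+\mu)\ell_t .$$
Summing over $t$ proves the decomposition. Also $\ell_t\le\max\{\theta_t^*,v_t\}\le1+M$.

**Step 2. The bound $M$ is inactive.** Suppose the state is good and $\xi_t\le g/4$. Write $Q=Q_t$, $r'=R_{t+1}/s_t$ and $x'=B_{t+1}/s_t$. The pair $(\lambda,\mu)$ minimizes
$$f(\lambda,\mu)=\lambda r'+\mu x'+Q[(u+\mu w-\lambda d)_+]$$
over $[0,M]^2$. Since $|r'-r_t|$ and $|x'-x_t|$ are at most $1/s_t$,
$$r'\ge3\rho/8,\qquad x'+\tfrac\rho4Q[w_+]\ge g/2-\xi_t\ge g/4. \tag{1}$$
Bound the positive part in $f$ from below by $\frac\rho4(u+\mu w-\lambda d)\mathbb I\{w>0\}$, and note that $u>0$ when $w>0$. By (1),
$$1\ge f(0,0)\ge f(\lambda,\mu)\ge\lambda\rho/8+\mu g/4 .$$
So $\lambda\le8/\rho<M$, $\mu\le4/g<M$ and $\theta_t^*\le\bar\theta$.

By convexity, $(\lambda,\mu)$ minimizes $f$ over the whole nonnegative quadrant. It is thus dual optimal for the finite linear program
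$$\max\{Q[uX]:\ Q[dX]\le r',\ Q[wX]\ge-x',\ 0\le X\le1\}.$$
Let $X$ be primal optimal. By complementary slackness, on the support of $Q$ we have $X=1$ where $y>\theta_t^*$ and $X=0$ where $y<\theta_t^*$. Each constraint with a positive multiplier is tight.

**Step 3. Locating $\theta_t^*$.** Let $H'=H_Q^{r',x'}$, so that $\sup|H'-H_t|<\xi_t$.

Since $X_{\theta_t^*}\le X$, we have $D_Q(\theta_t^*)\le r'$. If $\theta_t^*<1$, then $X=1$ on $\{w>0\}$, so $F_Q(\theta_t^*)\le-Q[wX]\le x'$. If $\theta_t^*\ge1$, then $F_Q(\theta_t^*)=-Q[w_+]\le x'$ by (1). Hence $H_t(\theta_t^*)<\xi_t$, and so $\theta_t^*\ge\vartheta_t(\xi_t)$.

Now take any $\theta$ with $\alpha\le\theta\le\theta_t^*-1/T$. Then $X_\theta\ge X$ and $(\lambda,\mu)\ne(0,0)$. If $\lambda>0$, then $D_Q(\theta)\ge Q[dX]=r'$. If $\lambda=0<\mu$, then $\theta_t^*<1$ and $F_Q(\theta)\ge-Q[wX]=x'$. In both cases $H_t(\theta)>-\xi_t$. Therefore $\vartheta_t(-\xi_t)\ge\theta_t^*-1/T$. ∎

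## D. Proofs for Section 5

### D.1. Proof of Theorem 2

A positive bid is made only when $R_t\ge1$, so the budget is never exceeded. For the ROI constraint, define
$$G_1=(A_{T+1}-2\beta T)_+,\quad G_2=\max_{0\le\tau\le T}\sum_{i>\tau}\Big(\frac g2-\chi_i(w_i)_+\Big),\quad G_3=\max_{0\le\tau\le T}\sum_{i>\tau}\Big(\chi_i-\frac\rho2\Big).$$
Let $G=G_1+G_2+G_3$. Lemma 5, applied in reverse time for $G_2$ and $G_3$, gives $\mathbb P(G>a)\le3e^{-a/3}$ for $a\ge0$.

**Step 1. A pathwise bound.** Suppose some period is active, and let $\tau$ be the last one. Then $B_{\tau+1}\ge1-c_\tau$ and $R_{\tau+1}\ge\rho(T-\tau)/2$. The balance never decreases afterwards.

Among the later periods with $\chi_i=1$, the buyer bids $v_i$ in at least the first $\lfloor R_{\tau+1}\rfloor$, and each such bid adds exactly $(w_i)_+$ to her balance. She therefore skips at most $G_3+1$ of these periods, and
$$B_{T+1}-B_{\tau+1}\ge g(T-\tau)/2-G_2-G_3-1 .$$
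Since $2\kappa\beta\le g/2$, we also have $c_\tau\le\big(g(T-\tau)/2+G_1-L\big)_+$. Together these give $B_{T+1}\ge\min\{1,L-G\}$. Moreover, $B_{T+1}\ge1-c_\tau\ge1-\kappa A_{T+1}$.

If no period is active, then $B_{T+1}\ge Y:=\sum_{t\le\lfloor\rho T\rfloor}\chi_t(w_t)_+\ge0$.

**Step 2. The shortfall.** In both cases $(B_{T+1})_-\le(G-L)_+$. So the probability and the expected size of a shortfall are both at most $9e^{-L/3}$. This is at most $\delta$ unless $L\ge T$. If $L\ge T$, then every $c_t$ is zero and $B_{T+1}\ge0$ on every path.

**Step 3. The expectation.** If $\rho T<1$, the buyer never wins. Otherwise $m:=\mathbb EY=\lfloor\rho T\rfloor g\ge2\kappa\beta T$. By Step 1,
$$B_{T+1}\ge\min\{Y,1\}-\min\{\kappa A_{T+1},\ (G+1-L)_+\}.$$
For $a_i\in[0,1]$ we have $\min\{\sum_ia_i,1\}\ge1-\prod_i(1-a_i)$. By independence, the first term has mean at least $1-e^{-m}\ge\min\{m,1\}/2$. Since $L\ge10$, the second has mean at most $\min\{\kappa\beta T,9e^{-3}\}\le\min\{m,1\}/2$. Hence $\mathbb EB_{T+1}\ge0$. ∎

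### D.2. Proof of Theorem 3

Regret never exceeds $2T$, so we may assume $T\ge4/\beta$. Below, $C$ denotes a quantity bounded by a universal polynomial in $1/(\rho\beta)$, which may change from line to line. Let $\mathcal F_t$ be the history before period $t$, and define
$$\sigma=\min\big(\{t:\ R_t<1+\rho s_t/2\ \text{ or }\ x_t<-g/2\}\cup\{T\}\big).$$
For $t<\sigma$ the state is good, $R_t\ge1$ and $s_t\ge2$. Call period $t$ *regular* if $t<\sigma$ and $t$ is active. We use three lemmas, proved in Appendix D.3.

**Lemma 2 (Drift).** *Let $t<\sigma$ and $h_t=\Delta_t+\eta_t+1/T$. In an active period,*
$$\mathbb E[d_tz_t\mid\mathcal F_t]\le r_t+h_t,\qquad\mathbb E[w_tz_t\mid\mathcal F_t]\ge-x_t-2h_t .$$
*In a repayment period, $\mathbb E[d_tz_t\mid\mathcal F_t]\le r_t$ and $\mathbb E[w_tz_t\mid\mathcal F_t]\ge-x_t+g/2$.*

**Lemma 3 (Irregular periods).** *The expected number of periods that are not regular is at most $C\sqrt L$.*

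**Lemma 4 (Loss in a regular period).** *Let $\psi(m)=m\,\mathbb I\{m\ge\underline p\}$ and $n=n_t$. Then*
$$\mathbb E\big[\ell_t\,\mathbb I\{t\text{ regular}\}\big]\le C\Big(\frac1{n^2}+\frac1T+\frac{\min\{1,L/n\}}{\sqrt n}+\mathbb E\,\psi\Big(\frac{8|Z|}{\beta\sqrt n}\Big)\Big).$$

Each value of $n_t$ occurs at most twice. So the first three terms in Lemma 4 sum over $t$ to at most $C\sqrt L$. For the last term, every $c>0$ satisfies
$$\sum_{n\le T}\psi(c/\sqrt n)\le2c\min\{\sqrt T,\ c/\underline p\}.$$
Take $c=8|Z|/\beta$ and average over $Z$. Proposition 1 and Lemma 3 now give
$$\mathrm{Reg}\le C\big(\sqrt L+\min\{\sqrt T,1/\underline p\}\big).$$
The theorem follows from the definition of $L$ and from $1/\underline p\ge1$. ∎

### D.3. Additional Proofs for Appendix D

#### D.3.1. Proof of Lemma 2

In a repayment period, the expected spend is at most $\rho/4\le r_t$. The expected gain in balance is $g\ge-x_t+g/2$.

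In an active period, write $h=h_t$. By (P1), $\vartheta_t(h)\le\theta_t\le\vartheta_t(-h)$. Lemma 1 then gives $H_t(\theta_t)\le h$, so the expected spend $D(\theta_t)$ is at most $r_t+h$. The expected gain is
$$W=P[wX_{\theta_t}]=-F(\theta_t)-P[w_+(1-X_{\theta_t})].$$

- If $\theta_t\le1$, the last integrand is at most $1/T$. So $W\ge-x_t-2h$.
- If $\theta_t>1$ and $h>g$, then $W\ge0\ge-x_t-h$.
- If $\theta_t>1$ and $h\le g$, then (P2) gives $H_t(\theta_t)\ge-h$, while $F(\theta_t)-x_t=-\beta-x_t<-h$. Hence $D(\theta_t)\ge r_t-h\ge\rho/4$.

To finish the last case, let $\nu$ have density $d\,\mathbb I\{y>1\}$ with respect to $P$. Its mass lies in $(0,1]$. Both $y-1$ and $X_{\theta_t}$ are nondecreasing in $y$, so Chebyshev's association inequality gives
$$W=\nu[(y-1)X_{\theta_t}]\ge\nu[y-1]\,\nu[X_{\theta_t}]=\beta D(\theta_t)\ge g\ge-x_t .\qquad∎$$

#### D.3.2. Proof of Lemma 3

**Step 1. An envelope for the state.** For $t<T$,
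$$r_{t+1}-r_t=\frac{r_t-d_tz_t}{s_t-1},\qquad x_{t+1}-x_t=\frac{x_t+w_tz_t}{s_t-1}.$$
Define the martingale $S_j=\sum_{i<j}(d_iz_i-\mathbb E[d_iz_i\mid\mathcal F_i])/(s_i-1)$, and define $S_j'$ in the same way with $w$ in place of $d$. For $t\le T$, let
$$N_t=\sum_{i<t}\frac{2h_i}{s_i-1}+\max_{j\le t}|S_j|+\max_{j\le t}|S'_j| .$$
This is nondecreasing in $t$. By Lemma 2, for $t\le\sigma$,
$$r_t\ge\rho-N_t,\qquad x_t\ge-N_t+\sum_{i<t:\ i\text{ repayment}}\frac g{2s_i}. \tag{2}$$

Let $\zeta(n)=n^{1/2}+n^{3/4}L^{-1/4}$. We claim that, in $L^8$ norm,
$$\|s_tN_t\|_8\le C\zeta(n_t). \tag{3}$$
By the Burkholder–Davis–Gundy inequality, each martingale maximum has norm at most $C(\sum_{i<t}s_i^{-2})^{1/2}\le C\sqrt{n_t}/s_t$. By Lemma 6, $\|h_i\|_8\le C\zeta(n_i)/n_i$. It remains to bound $\sum_{i<t}\zeta(n_i)/(n_is_i)$.

If $t\le s_t$, this sum is at most $s_t^{-1}\sum_{i<t}\zeta(i)/i\le C\zeta(t)/s_t$. If $t>s_t$, the terms with $i\le s_i$ contribute at most $C\zeta(T)/T\le C\zeta(s_t)/s_t$. The other terms contribute at most $\sum_{s>s_t}\zeta(s)/s^2\le C\zeta(s_t)/s_t$. This proves (3).

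Since $\zeta(n)\le2n^{3/4}$, Markov's inequality gives, for $c>0$,
$$\mathbb P(s_tN_t\ge cn_t)\le Cc^{-8}n_t^{-2}. \tag{4}$$

**Step 2. Periods $t\ge\sigma$.** At most $4/\rho$ periods have $s_t<4/\rho$. Suppose $t\ge\sigma$ and $s_t\ge4/\rho$. Then $\sigma<T$, so $r_\sigma<3\rho/4$ or $x_\sigma<-g/2$. By (2), $N_t\ge N_\sigma\ge g/2$. Summing (4) over $t$, the expected number of periods $t\ge\sigma$ is at most $C$.

**Step 3. Repayment away from the ends.** A repayment period $t<\sigma$ has $B_t+c_t<2$. Suppose also that $n_t\ge n_0:=16(L+2)/(\kappa\beta)$.

If $\eta_t\le\beta/2$, then $A_t=t\hat P_t[w_+]\ge t\beta/2$. Since $T-t\ge s_t/2$ and $ts_t/T\ge n_t/2$, this gives $c_t\ge\kappa\beta n_t/8-L$. By (2),
$$s_tN_t\ge-B_t>c_t-2\ge\kappa\beta n_t/16 .$$
By (4) and Lemma 6, both this event and $\{\eta_t>\beta/2\}$ have probability at most $Cn_t^{-2}$. So these periods contribute at most $C$ in expectation.

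**Step 4. Repayment near the ends.** For each $j\ge0$ with $2^j<n_0$, split $\{t:2^j\le n_t<2^{j+1}\}$ into two blocks, according to whether $t\le s_t$. Fix a nonempty block and let $\tau$ be its last element. Every $i$ in the block has $s_\tau\le s_i\le2s_\tau$.

Let $K$ count the repayment periods before $\sigma$ in the block. If $K\ge1$, apply (2) at the last of them, where $B_t<2$, to get
$$(K-1)\frac g{4s_\tau}\le\frac2{s_\tau}+N_\tau .$$
By (3), $\mathbb EK\le C\zeta(2^{j+1})$. Summing these geometrically growing bounds gives at most $C\zeta(n_0)\le C\sqrt L$. ∎

#### D.3.3. Proof of Lemma 4

We drop the index $t$, and put $\varepsilon=n^{-1/2}$, $\iota=1/T$ and $\omega=\xi+\eta$. By Lemma 6, the event $\xi>g/4$ contributes at most $Cn^{-2}$. Outside it, in a regular period, Proposition 1 gives $\ell\le\ell'+\iota$, where
$$\ell'=d\big[(\vartheta(-\xi)-y)_+z+(y-\iota-\vartheta(\xi))_+(1-z)\big].$$
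Condition on $\mathcal F_t$ and on the auctions after $t$. This fixes $\xi,\eta,\vartheta,\hat\vartheta,k$ and $\theta$, and leaves the law of $(v,d,U)$ unchanged. Call the outcome *forced* if it is a win with $y<k$ or a loss with $y-\iota\ge k$.

**Step 1. Forced outcomes.** A forced win has $\theta\le y<k$, so the projection gives $\theta=\hat\vartheta(-\Delta)\ge\vartheta(\eta-\Delta)$. If $\omega\le\Delta$, then $y\ge\vartheta(-\xi)$ and $\ell'=0$. In any case $\theta\ge\vartheta(\omega)$. By Lemma 1, the conditional contribution of forced wins is at most
$$\bar\theta\,P\big[dX_{\vartheta(\omega)}\mathbb I\{y<\vartheta(-\omega)\}\big]\le\bar\theta\big(D(\vartheta(\omega))-D(\vartheta(-\omega))\big)\le C\omega .$$

A forced loss has $k\le y-\iota<\theta$, so $\theta=\hat\vartheta(\Delta)\le\vartheta(\Delta-\eta)$. If $\omega\le\Delta$, then $y-\iota<\vartheta(\xi)$ and $\ell'=0$. In any case $\theta\le\vartheta(-\omega)$, and the contribution is at most
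$$\bar\theta\,P\big[d(1-X_{\vartheta(-\omega)})\mathbb I\{y-\iota>\vartheta(\omega)\}\big]\le\bar\theta\big(D(\vartheta(\omega))-D(\vartheta(-\omega))\big)\le C\omega .$$

By Lemma 6, forced outcomes therefore contribute at most
$$C\,\mathbb E[\omega\,\mathbb I\{\omega>\Delta\}]\le C\min\{\mathbb E\omega,\ \mathbb E\omega^5/\Delta^4\}\le Cn^{-1/2}\min\{1,L/n\}.$$

**Step 2. Unforced outcomes.** Define $\Phi_\pm(y)=\mathbb E_Z(\vartheta(\varepsilon Z)-y)_\pm$, and define $\hat\Phi_\pm$ in the same way from $\hat\vartheta$. All four functions are 1-Lipschitz.

A shift by $a$ changes the Laplace density by a factor of at most $e^{|a|}$. By (P1), $\Phi_\pm$ and $\hat\Phi_\pm$ thus agree up to a factor $e^{\eta/\varepsilon}$. Since $\hat\Phi_+(y)-\hat\Phi_-(y)=k-y$,
$$\Phi_+\le e^{2\eta/\varepsilon}\Phi_-\ \text{ on }[k,\infty),\qquad\Phi_-\le e^{2\eta/\varepsilon}\Phi_+\ \text{ on }(-\infty,k].$$
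Each of the events $\varepsilon Z\le-\xi$ and $\varepsilon Z\ge\xi$ has probability $e^{-\xi/\varepsilon}/2$. As $\vartheta$ is monotone,
$$(\vartheta(-\xi)-y)_+\le2e^{\xi/\varepsilon}\Phi_+(y),\qquad(y-\iota-\vartheta(\xi))_+\le2e^{\xi/\varepsilon}\Phi_-(y-\iota).$$
An unforced win has $y\ge k$, and an unforced loss has $y-\iota<k$. In both cases the last two displays give
$$\ell'\le2e^{(\xi+2\eta)/\varepsilon}\,d\,(\Psi(y)+\iota),\qquad\Psi(y)=\min\{\Phi_+(y),\Phi_-(y-\iota)\}. \tag{5}$$

**Step 3. Integrating $\Psi$.** If $y\ge\bar\theta$, then $\Psi(y)=0$. Otherwise
$$\Phi_+(y)\le\bar\theta\,\mathbb P_Z\big(y<\vartheta(-\varepsilon|Z|)\big),\qquad\Phi_-(y-\iota)\le\bar\theta\,\mathbb P_Z\big(y>\vartheta(\varepsilon|Z|)+\iota\big).$$
Both events are increasing in $|Z|$, so one contains the other. The smaller of their probabilities is thus the probability of their intersection. Writing $I(a)$ for the possibly empty interval $(\vartheta(a)+\iota,\ \vartheta(-a))$, we get
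$$\Psi(y)\le\bar\theta\,\mathbb P_Z\big(y\in I(\varepsilon|Z|)\big).$$

On $I(a)$ we have $X_{\vartheta(a)}-X_{\vartheta(-a)}=1$. Lemma 1 therefore gives $P[d\,\mathbb I\{y\in I(a)\}]\le8a/\beta$. The left side is either zero or at least $\underline p$, so it is at most $\psi(8a/\beta)$. Hence
$$P[d\,\Psi(y)]\le\bar\theta\,\mathbb E\,\psi(8\varepsilon|Z|/\beta).$$
This bound is deterministic, and Lemma 6 bounds $\mathbb Ee^{(\xi+2\eta)/\varepsilon}$ by an absolute constant. Taking expectations in (5) completes the proof. ∎

## E. Proofs for Section 6

### E.1. Proof of Theorem 4

Let $q=\max\{4p,2/\sqrt T\}\le1/8$. All prices equal $1/4$, and the valuation is $1$, $3/4$ or $1/2$. The respective probabilities are
$$P_1=(\tfrac12+q,\ q,\ \tfrac12-2q),\qquad P_2=(\tfrac12-2q,\ q,\ \tfrac12+q).$$
Both have $\beta\ge1/4$ and $\underline p=q/4\ge p$. The ROI constraint holds automatically, and the budget constraint reads $\mathbb E\sum_tz_t\le T/2$.

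Let $V(\lambda)=\lambda T/2+\sum_t(v_t-\lambda)_+$, and take $\lambda_1=1$ and $\lambda_2=1/2$. Let $E_1$ and $E_2$ count the auctions of value $3/4$ that are won and lost, respectively. Under $P_j$, the budget constraint implies
$$\mathbb E_j\sum_tv_tz_t\le\frac{\lambda_jT}2+\mathbb E_j\sum_t(v_t-\lambda_j)z_t\le\mathbb E_jV(\lambda_j)-\tfrac14\mathbb E_jE_j .$$

The optimum takes the $T/2$ highest values, fractionally if necessary. So $V(\lambda_j)-\mathrm{OPT}\le(T/2-N)_+$, where $N$ counts value $1$ if $j=1$ and value $1/2$ if $j=2$. In both cases $N\sim\mathrm{Bin}(T,\frac12+q)$. From $a_+\le e^{4qa-1}/(4q)$ and Hoeffding's lemma,
$$\mathbb E(T/2-N)_+\le\frac{e^{-2q^2T-1}}{4q}\le\frac{e^{-9}}{4q}.$$

Next, $\mathrm{KL}(P_1\|P_2)=3q\ln\frac{1/2+q}{1/2-2q}\le36q^2$. By Pinsker's inequality, the two laws of the history before $t$ are within total variation $1/2$ whenever $t-1\le1/(72q^2)$. Each such period adds at least $q/2$ to $\mathbb E_1E_1+\mathbb E_2E_2$. There are at least $1/(72q^2)$ such periods, so $\mathbb E_jE_j\ge1/(288q)$ for some $j$. For this $j$,
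$$\mathrm{Reg}\ge\frac1{1152q}-\frac{e^{-9}}{4q}\ge\frac1{1200q}\ge\frac{\min\{\sqrt T,1/p\}}{4800}.\qquad∎$$

### E.2. Proof of Corollary 1

The upper bound follows from Theorems 2 and 3.

Let $\mathcal R$ be the worst-case regret of a policy that is $\delta$-safe throughout $\mathcal P$. Theorem 4 gives $\mathcal R\ge\min\{\sqrt T,1/p\}/4800\ge1/300$. Example 1 belongs to $\mathcal P$, so Theorem 1 gives $301\mathcal R\ge\mathcal R+1\ge\sqrt s/6000$ whenever $s\ge1$. If $s<1$, then $\log_2(1/\delta)<6$. In either case $\mathcal R$ is at least an absolute constant times $\sqrt{\min\{T,\log(1/\delta)\}}$. Averaging the two lower bounds proves the claim. ∎

## F. Supplementary Lemmas

**Lemma 5.** *Let $V_1,V_2,\dots$ be i.i.d. in $[0,1]$ with mean $m$. For $a\ge0$, each of $\sup_{k\ge0}\sum_{i\le k}(V_i-2m)$ and $\sup_{k\ge0}\sum_{i\le k}(m/2-V_i)$ exceeds $a$ with probability at most $e^{-a}$.*

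*Proof.* By convexity, $\mathbb Ee^{V_i}\le e^{(e-1)m}\le e^{2m}$ and $\mathbb Ee^{-V_i}\le e^{-(1-1/e)m}\le e^{-m/2}$. The exponentials of both partial sums are therefore nonnegative supermartingales starting at one. Apply Ville's maximal inequality. ∎

**Lemma 6.** *For each $a>0$, both $\mathbb Ee^{a\sqrt t\,\eta_t}$ and $\mathbb Ee^{a\sqrt{s_t}\,\xi_t}$ are bounded by a constant depending only on $a$.*

*Proof.* Let $f$ be $d$ or $w_-$, and let $U,U'$ be independent uniform variables. Set $\tilde y=y-U/T$ if $U'\le f$, and $\tilde y=-1$ otherwise. For $\theta\ge0$ we have $\mathbb P(\tilde y>\theta\mid v,d)=fX_\theta$.

Consider $m$ samples. By the conditional Jensen inequality, the exponential moments of the uniform empirical error of $fX_\theta$ are at most those of the Kolmogorov–Smirnov statistic $\mathrm{KS}_m$ of $\tilde y$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\mathbb P(\sqrt m\,\mathrm{KS}_m>c)\le2e^{-2c^2}$ for every distribution and every $c>0$. Hoeffding's inequality gives the same tail for the empirical mean of $w_+$. Combine the three errors by Hölder's inequality.

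Finally, normalizing by $m+1$ instead of $m$ multiplies the error by $m/(m+1)$ and adds at most $1/(m+1)$. This also covers $m=0$. ∎
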